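# Understanding Gaussian Mixture Concentration Using the Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration of measure limits the adversarial robustness of every imperfect classifier. Zhang and Evans showed that, for a balanced mixture of two spherical Gaussians, this limit is attained when the error region is a half space orthogonal to the line through the means. Their proof imports the Gaussian isoperimetric inequality and its equality case. We give a short proof, including uniqueness, that imports neither. Its main step is a half-page proof of Gaussian isoperimetry from the heat equation. We also give a short proof of their convergence theorem for concentration under label uncertainty constraints. The original proof of that theorem relies on a finite-sample bound that is false, and we correct the bound.

## 1 Introduction

A classifier can be attacked at every input that lies near its error region. If all sets of a given measure have large neighborhoods, no classifier with that risk can be robust (Gilmer et al., 2018; Mahloujifar et al., 2019a). Zhang and Evans (2022) argued that the resulting limit is too optimistic because it ignores labels. Their argument rests on an exact solution of the concentration problem for a mixture of two Gaussians (their Theorem 3.2): for small risk, the optimal error region lies far from the class boundary. They then constrained error regions to have high label uncertainty, and analyzed an estimator for the constrained problem.

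Their paper lists four main results without singling one out. We take the Gaussian mixture theorem as the main theorem, and treat the other three as well. The mixture theorem yields the Gaussian isoperimetric inequality when the two means merge, so a proof that cites this inequality leaves most of the difficulty inside the citation. We therefore simplify both the inequality's proof and the deduction from it. (Appendix A discusses earlier proofs and the ideas we take from them.)

**Contributions.** We prove the mixture theorem for all parameters, with uniqueness, using only calculus and the fact that Gaussian convolution solves the heat equation (Section 3). The key idea is to bound the spatial gradient of a smoothed neighborhood by its derivative in the radius. That derivative solves the heat equation too, which removes the Hessian computation from the semigroup proof of isoperimetry.

Of the other results, the identity between constrained concentration and intrinsic robustness follows from the definitions (Section 2). The finite-sample bound for label uncertainty cannot be proved as stated. We give a counterexample, and derive both a corrected bound and the convergence theorem from one resampling lemma (Section 4). Sections 3 and 4 are independent.

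**Notation.** For a subset $\mathcal E$ of a metric space, $\mathcal E_\epsilon$ is the union of the closed balls of radius $\epsilon$ centered in $\mathcal E$, and $\mathbb 1_{\mathcal E}$ is the indicator of $\mathcal E$. We write $\mu(g)=\int g\,d\mu$, and $\hat\mu_{\mathcal S}$ for the empirical measure of a sample $\mathcal S$. The Euclidean norm is $\|\cdot\|$, and $Z$ is a standard Gaussian vector in $\mathbb R^n$. The standard normal distribution function is $\Phi$, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

## 2 Preliminaries

**Concentration of Measure.** Let $(\mathcal X,\mu)$ be a metric probability space, $\alpha\in(0,1)$ and $\epsilon\ge0$. The concentration problem is

$$
\text{minimize }\ \mu(\mathcal E_\epsilon)\quad\text{over measurable }\mathcal E\text{ with }\ \mu(\mathcal E)\ge\alpha. \tag{2.1}
$$

**Label Uncertainty.** Let $c:\mathcal X\to\{1,\dots,k\}$ assign the labels, where $k\ge2$, and let $\eta(x)$ be a probability vector on the labels for each input $x$.

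**Definition 2.1** (Zhang and Evans, 2022). The label uncertainty of an input $x$, and of a set $\mathcal E$ of positive measure, are

$$
\ell(x)=1-[\eta(x)]_{c(x)}+\max_{y\ne c(x)}[\eta(x)]_y\in[0,2],\qquad \mathrm{LU}(\mathcal E)=\frac{\mu(\ell\,\mathbb 1_{\mathcal E})}{\mu(\mathcal E)}.
$$

For fixed $\epsilon$, the constrained concentration function of a collection $\mathcal G$ of measurable sets is

$$
h_{\mathcal G}(\alpha,\gamma)=\inf\{\mu(\mathcal E_\epsilon):\ \mathcal E\in\mathcal G,\ \mu(\mathcal E)\ge\alpha,\ \mathrm{LU}(\mathcal E)\ge\gamma\}.
$$

We omit $\mathcal G$ when it contains all measurable sets. Infima are taken in $[0,1]$, so an empty infimum equals $1$.

**Intrinsic Robustness.** A classifier $f$ with error region $\mathcal E=\{f\ne c\}$ has risk $\mu(\mathcal E)$ and adversarial robustness $1-\mu(\mathcal E_\epsilon)$. Every measurable set is an error region: shift the labels cyclically on that set. Hence the supremum of robustness over classifiers with $\mu(\mathcal E)\ge\alpha$ and $\mathrm{LU}(\mathcal E)\ge\gamma$ is $1-h(\alpha,\gamma)$. This proves Theorem 4.2 of Zhang and Evans.

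## 3 Half Spaces are Optimal

We state the main theorem, then explain how its isoperimetric ingredient is proved.

**Two Gaussian Components.** Fix $n\ge1$, $\sigma>0$ and a nonzero $\theta\in\mathbb R^n$. Equip $\mathbb R^n$ with the Euclidean metric and the measure

$$
\mu=\tfrac12\mu_-+\tfrac12\mu_+,\qquad \mu_\pm=\mathcal N(\pm\theta,\sigma^2\mathbf I_n).
$$

Under $\mu$, the coordinate $\theta^\top x/\|\theta\|$ has distribution function

$$
F(z)=\tfrac12\Phi\Big(\frac{z+\|\theta\|}{\sigma}\Big)+\tfrac12\Phi\Big(\frac{z-\|\theta\|}{\sigma}\Big).
$$

So the half spaces $\mathcal H_-=\{x:\theta^\top x\le F^{-1}(\alpha)\|\theta\|\}$ and $\mathcal H_+=-\mathcal H_-$ both have measure $\alpha$. The proof of the following theorem is in Appendix B.1.

**Theorem 3.1** (Zhang and Evans, 2022, Theorem 3.2). *For every $\alpha\in(0,1)$ and $\epsilon\ge0$, both $\mathcal H_-$ and $\mathcal H_+$ solve (2.1), and the optimal value is $F(F^{-1}(\alpha)+\epsilon)$. If $\epsilon>0$, every solution equals $\mathcal H_-$ or $\mathcal H_+$ up to a null set.*

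**Differentiating in the Radius.** Smooth the indicator of the $r$-neighborhood of a set, and let $p(t,x,r)$ be its evolution under the heat equation. Moving $x$ by some distance cannot increase $p$ more than enlarging $r$ by that distance does. Thus $\|\nabla_x p\|\le q$, where $q=\partial_r p$.

Isoperimetry is a lower bound on $q$ in terms of $I(p)$, where $I=\Phi'\circ\Phi^{-1}$. Since $q$ also solves the heat equation, the heat operator can be applied to the deficit in this bound in one line. The result shows that the deficit cannot become positive.

**Remark 3.2.** The original proof assumes that a minimizer exists, cites Gaussian isoperimetry and its equality case, and rotates a half space until both of its component measures match those of the minimizer. It then optimizes over half spaces. We keep its likelihood ratio comparison and its one-variable derivative, and apply them directly to an arbitrary set. The existence assumption, the equality case and the rotation are then unnecessary.

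## 4 Resampling Gives Convergence

We now turn to the estimator of $h$. Let $\hat\eta$ be a fixed label distribution function with $\mu(\|\eta-\hat\eta\|_1)\le\delta_\eta$. Define $\hat\ell$, $\widehat{\mathrm{LU}}$ and $\hat h_{\mathcal G}$ by using $\hat\eta$ and $\hat\mu_{\mathcal S}$ in Definition 2.1. A function $\phi$ is a *complexity penalty* for $\mathcal G$ if, for all $m$ and $\delta\in(0,1)$,

$$
\Pr_{\mathcal S\sim\mu^m}\big[\exists\,\mathcal E\in\mathcal G:\ |\hat\mu_{\mathcal S}(\mathcal E)-\mu(\mathcal E)|\ge\delta\big]\le\phi(m,\delta).
$$

As in the original paper, expansions and events of this kind are taken to be measurable.

**Finite Samples.** For $0<\delta<\alpha$, consider the event that

$$
|\widehat{\mathrm{LU}}(\mathcal E)-\mathrm{LU}(\mathcal E)|\le\frac{4\delta+\delta_\eta}{\alpha-\delta}\quad\text{for all }\mathcal E\in\mathcal G\text{ with }\mu(\mathcal E)\ge\alpha. \tag{4.1}
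$$

Theorem 5.1 of Zhang and Evans, once an evidently reversed inequality sign is corrected, says that (4.1) fails with probability at most $\phi(m,\delta)$. This is false. Let $\mu$ be uniform on two points at which $\ell=\hat\ell$ equals $0$ and $1$. The collection $\mathcal G=\{\mathcal X\}$ has penalty $\phi=0$. With one sample the error is always $1/2$, so (4.1) always fails for $\alpha=1/2$ and $\delta=\delta_\eta=0.01$.

The same error bound does hold with a larger failure probability, as we prove in Appendix B.2.

**Theorem 4.1.** *If $\phi$ is a complexity penalty for $\mathcal G$, then (4.1) fails with probability at most $(1+4/\delta)\,\phi(m,\delta)+2e^{-m\delta^2/2}$.*

**Asymptotic Behavior.** Convergence needs no added assumption on the sample sizes. Appendix B.3 proves it directly, without Theorem 4.1.

**Theorem 4.2** (Zhang and Evans, 2022, Remark 5.2 and Theorem C.2). *Let $\phi^T$ and $\phi^T_\epsilon$ be complexity penalties for $\mathcal G(T)$ and $\{\mathcal E_\epsilon:\mathcal E\in\mathcal G(T)\}$. Let $\hat h_T=\hat h_{\mathcal G(T)}(\alpha,\gamma)$ be computed from $m(T)$ independent draws from $\mu$, and put $\kappa=\delta_\eta/\alpha$. Suppose that*

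1. *$\sum_T\big[\phi^T(m(T),\delta(T))+\phi^T_\epsilon(m(T),\delta(T))\big]<\infty$ for some sequence $\delta(T)\to0$;*
2. *$h_{\mathcal G(T)}\to h$ pointwise;*
3. *$h$ is continuous at $(\alpha,\gamma-\kappa)$ and $(\alpha,\gamma+\kappa)$.*

*Then, almost surely,*

$$
h(\alpha,\gamma-\kappa)\le\liminf_{T\to\infty}\hat h_T\le\limsup_{T\to\infty}\hat h_T\le h(\alpha,\gamma+\kappa).
$$

**Remark 4.3.** Assumption 2 is the original universal approximation assumption. Like the original proof, we use it at shifted values of $(\alpha,\gamma)$.

The original conclusion is written with $\lim\hat h_T$. This limit exists when $\delta_\eta=0$, but need not exist otherwise. For example, take three equally likely points, all their subsets, $\epsilon=0$, $\alpha=0.6$, $\gamma=0.5$, $\ell\equiv0.5$ and $\hat\ell=(0.6,0.4,0)$. For independent samples of size $T$, the estimate is eventually near $2/3$ when the first point is drawn at least as often as the second, and equals $1$ otherwise. Both cases occur infinitely often.

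## 5 Conclusion

The concentration problem for a balanced mixture of two Gaussians can be solved without quoting an isoperimetric theorem. One heat equation computation handles each component, and a likelihood ratio comparison combines the two. For the constrained estimator, resampling turns a guarantee about measures of sets into the guarantee about weighted measures that convergence requires.

## A Related Work

We first discuss a single Gaussian, then mixtures and estimation.

### A.1 Proving Gaussian Isoperimetry

Sudakov and Tsirelson (1974) and Borell (1975) deduced the inequality from isoperimetry on the sphere. Bobkov (1997) proved a functional version by a two-point inequality, tensorization and the central limit theorem. The inequality is also a limit of Borell's noise stability theorem, for which Mossel and Neeman (2015) and Eldan (2015) gave semigroup and martingale proofs.

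The closest argument to ours is the semigroup proof of Bakry and Ledoux (1996). Barthe and Maurey (2000) give a martingale version, and Koirala (2026) a recent extension. In heat equation form, that proof applies the heat operator to $\sqrt{I(p)^2+(1-t)\|\nabla p\|^2}$. It uses Bochner's identity, controls the Hessian terms by Cauchy–Schwarz, and then passes from a functional inequality to neighborhoods of sets.

We take from it the use of $I''=-1/I$ along the heat flow. Our comparison function is linear in $\partial_rp$ and contains no spatial gradient. So there are no Hessian terms, and no functional inequality or notion of perimeter is needed. Proving Gaussian inequalities by a parabolic maximum principle is also an established method (Borell, 2003; Ivanisvili and Volberg, 2015). Our contribution is the comparison with $\partial_rp$, for which we know no earlier source.

### A.2 Mixtures and Empirical Concentration

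Cañete et al. (2010) conjectured that half spaces minimize perimeter for sums of Gaussians with collinear centers. Berry et al. (2016) proved this for two equal components on the line. Liehr (2026) solved the related Cheeger problem for two components with arbitrary weights, citing Gaussian isoperimetry and the Gaussian shift inequality. The only earlier proof of Theorem 3.1 that we know is that of Zhang and Evans. The componentwise use of isoperimetry is theirs, and the likelihood ratio step is the lemma of Neyman and Pearson (1933).

Comparing empirical and population problems at shifted parameters comes from Mahloujifar et al. (2019b). For a fixed class, it is known that multiplication by a bounded function preserves uniform convergence (van der Vaart and Wellner, 2000). Lemma B.2 is a quantitative form of this principle that allows the class to vary with $T$.

## B Proofs of Main Results

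### B.1 Proof of Theorem 3.1

We begin with a single Gaussian. For $\epsilon>0$ and $u\in[0,1]$, write $\Psi(u)=\Phi(\Phi^{-1}(u)+\epsilon)$.

**Lemma B.1** (Gaussian Isoperimetric Inequality). *For every measurable $\mathcal A\subseteq\mathbb R^n$,*

$$
\Pr[Z\in\mathcal A_\epsilon]\ge\Psi\big(\Pr[Z\in\mathcal A]\big).
$$

*Proof.* We may assume that $\mathcal A$ is nonempty. Let $d(x)$ be the distance from $x$ to $\mathcal A$. Fix $\tau>0$, and for $t\ge0$, $x\in\mathbb R^n$ and $r\in\mathbb R$ set

$$
p(t,x,r)=\mathbb E\,\Phi\Big(\frac{r-d(x+\sqrt t\,Z)}{\tau}\Big)\in(0,1),\qquad q=\partial_rp>0.
$$

For fixed $r$, both $p$ and $q$ are Gaussian convolutions of bounded continuous functions. So they are continuous for $t\ge0$, and for $t>0$ they are smooth and satisfy $Lp=Lq=0$, where $L=\partial_t-\frac12\Delta_x$. Since $d$ is 1-Lipschitz, $p(t,x+v,r)\le p(t,x,r+\|v\|)$ for all $v$. Therefore $\|\nabla_xp\|\le q$.

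The function $I=\Phi'\circ\Phi^{-1}$ satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. Fix $r$ and put

$$
Y=I(p)-\sqrt{t+\tau^2}\;q.
$$

At $t=0$ both terms equal $\Phi'((r-d(x))/\tau)$, so $Y=0$. For $t>0$, the chain rule gives

$$
LY=\frac{\|\nabla_xp\|^2}{2I(p)}-\frac{q}{2\sqrt{t+\tau^2}}\le\frac q2\Big(\frac{q}{I(p)}-\frac1{\sqrt{t+\tau^2}}\Big).
$$

Thus $LY<0$ wherever $Y>0$.

Suppose that $Y>0$ somewhere in $[0,1]\times\mathbb R^n$. Since $Y\le1$, for small $\lambda>0$ the function $W=Y-\lambda(\|x\|^2+nt)$ attains a positive maximum on this strip. At that point $Y>0$, so $t>0$, and hence $\partial_tW\ge0$ and $\Delta_xW\le0$. But $L(\|x\|^2+nt)=0$, so $LY=LW\ge0$ there, a contradiction.

Hence $Y\le0$ on the strip, for every $r$. For $P(r)=p(1,0,r)$, this says

$$
(\Phi^{-1}\circ P)'=\frac{P'}{I(P)}\ge\frac1{\sqrt{1+\tau^2}}.
$$

For small $\tau$, integrating from $\sqrt\tau$ to $\epsilon-\sqrt\tau$ gives

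$$
P(\epsilon-\sqrt\tau)\ge\Phi\Big(\Phi^{-1}\big(P(\sqrt\tau)\big)+\frac{\epsilon-2\sqrt\tau}{\sqrt{1+\tau^2}}\Big).
$$

As $\tau\to0$, bounded convergence gives $P(\sqrt\tau)\to\Pr[d(Z)=0]$ and $P(\epsilon-\sqrt\tau)\to\Pr[d(Z)<\epsilon]$. The lemma follows because $\mathcal A\subseteq\{d=0\}$ and $\{d<\epsilon\}\subseteq\mathcal A_\epsilon$. ∎

*Proof of Theorem 3.1.* The case $\epsilon=0$ is immediate, so let $\epsilon>0$, and rescale so that $\sigma=1$. Expanding a half space moves its boundary by $\epsilon$. So half spaces give equality in Lemma B.1, and $\mu((\mathcal H_\pm)_\epsilon)=F(F^{-1}(\alpha)+\epsilon)$. This value is less than $1$ and strictly increasing in $\alpha$. It therefore suffices to show, for every $\alpha$, that $\mu(\mathcal E_\epsilon)>\mu((\mathcal H_-)_\epsilon)$ whenever $\mu(\mathcal E)=\alpha$ and $\mathcal E$ differs from each of $\mathcal H_\pm$ on a set of positive measure.

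Write $u_\pm=\mu_\pm(\mathcal E)$ and $v_\pm=\mu_\pm(\mathcal H_-)$. The density $w=d\mu_-/d\mu=2/(1+e^{2\theta^\top x})$ is strictly decreasing in $\theta^\top x$. Let $w_0$ be its value on the boundary of $\mathcal H_-$. Since $\mu(\mathcal E)=\mu(\mathcal H_-)$,

$$
v_--u_-=\int(\mathbb 1_{\mathcal H_-}-\mathbb 1_{\mathcal E})(w-w_0)\,d\mu=\int_{\mathcal H_-\triangle\,\mathcal E}|w-w_0|\,d\mu>0.
$$

The same computation for $-\mathcal E$ gives $u_+<v_-$. As $u_-+u_+=v_-+v_+$, the numbers $u_\pm$ lie strictly between $v_+$ and $v_-$, symmetrically about the midpoint.

Finally, $\Psi$ is strictly concave, because $\Psi'(\Phi(z))=e^{-\epsilon z-\epsilon^2/2}$ is strictly decreasing in $z$. Applying Lemma B.1 to each component gives

$$
2\mu(\mathcal E_\epsilon)\ge\Psi(u_-)+\Psi(u_+)>\Psi(v_-)+\Psi(v_+)=2\mu((\mathcal H_-)_\epsilon).\qquad∎
$$

### B.2 Proof of Theorem 4.1

Write $D=\hat\mu_{\mathcal S}-\mu$. The two $\eta$-dependent terms of $\ell$ involve disjoint coordinates, so $|\ell-\hat\ell|\le\|\eta-\hat\eta\|_1$. Consequently,

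$$
\Big|\frac{\mu(\hat\ell\,\mathbb 1_{\mathcal E})}{\mu(\mathcal E)}-\mathrm{LU}(\mathcal E)\Big|\le\frac{\delta_\eta}{\mu(\mathcal E)}. \tag{B.1}
$$

The next lemma controls the sampling error.

**Lemma B.2** (Resampling). *Let $\phi$ be a complexity penalty for $\mathcal G$, let $g:\mathcal X\to[0,1]$ be measurable, and let $\mathcal S\sim\mu^m$. Each of the following holds for some random variable $R\ge0$ with $\mathbb ER\le\phi(m,\delta)$.*

1. *For all $\mathcal E\in\mathcal G$, $\ |D(g\mathbb 1_{\mathcal E})|\le\delta+R+|D(g)|$.*
2. *If $a>0$ and some $\mathcal A\in\mathcal G$ has $a\le\mu(\mathcal A)\le1-a$, then $|D(g)|\le(\delta+R)/a$.*

*Proof.* Let $K$ be a Markov kernel that preserves $\mu$. Move each point of $\mathcal S$ independently according to $K$, obtaining $\mathcal S'\sim\mu^m$. Let $R$ be the conditional probability, given $\mathcal S$, that $|\hat\mu_{\mathcal S'}(\mathcal E)-\mu(\mathcal E)|\ge\delta$ for some $\mathcal E\in\mathcal G$. Then $\mathbb ER\le\phi(m,\delta)$, and for every $\mathcal E\in\mathcal G$,

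$$
|D(K\mathbb 1_{\mathcal E})|=\big|\mathbb E[\hat\mu_{\mathcal S'}(\mathcal E)-\mu(\mathcal E)\mid\mathcal S]\big|\le\delta+R.
$$

For part 1, let $K$ keep $x$ with probability $g(x)$, and otherwise redraw it from the probability measure $\nu$ proportional to $(1-g)\mu$. If $g=1$ almost everywhere, take $\nu=\mu$. This kernel preserves $\mu$, and $D(K\mathbb 1_{\mathcal E})=D(g\mathbb 1_{\mathcal E})-\nu(\mathcal E)D(g)$.

For part 2, let $K$ redraw $x$ from $\mu(\cdot\mid\mathcal A)$ with probability $\mu(\mathcal A)+a(g(x)-\mu(g))\in[0,1]$, and otherwise from $\mu(\cdot\mid\mathcal X\setminus\mathcal A)$. This kernel preserves $\mu$, and $D(K\mathbb 1_{\mathcal A})=aD(g)$. ∎

*Proof of Theorem 4.1.* Apply part 1 to $g=\hat\ell/2$ and to $1-g$. By Markov's inequality, each of the two variables $R$ exceeds $\delta/2$ with probability at most $2\phi(m,\delta)/\delta$. By Hoeffding's inequality, $\Pr[|D(g)|>\delta/2]\le2e^{-m\delta^2/2}$. So, outside an event of the stated probability, all $\mathcal E\in\mathcal G$ satisfy

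$$
|D(\mathcal E)|<\delta,\qquad |D(g\mathbb 1_{\mathcal E})|\le2\delta,\qquad |D((1-g)\mathbb 1_{\mathcal E})|\le2\delta.
$$

If $\mu(\mathcal E)\ge\alpha$, put $\lambda=\mu(g\mathbb 1_{\mathcal E})/\mu(\mathcal E)\in[0,1]$. Then

$$
|\widehat{\mathrm{LU}}(\mathcal E)-2\lambda|=\frac{2\,\big|(1-\lambda)D(g\mathbb 1_{\mathcal E})-\lambda D((1-g)\mathbb 1_{\mathcal E})\big|}{\hat\mu_{\mathcal S}(\mathcal E)}\le\frac{4\delta}{\alpha-\delta}.
$$

Adding (B.1) gives (4.1). ∎

### B.3 Proof of Theorem 4.2

*Proof.* Fix $0<a<\min\{\alpha/2,1-\alpha\}$, and write $D_T$ for $D$ at stage $T$. By Assumption 1 and the Borel–Cantelli lemma, almost surely $D_T(\mathcal E)\to0$ and $D_T(\mathcal E_\epsilon)\to0$ uniformly over $\mathcal G(T)$.

At each stage where $\mathcal G(T)$ contains a set with measure in $[a,1-a]$, apply both parts of Lemma B.2 to $g=\hat\ell/2$ with $\delta=\delta(T)$. The resulting variables $R$ have summable expectations, so they tend to zero almost surely. Hence $D_T(\hat\ell\,\mathbb 1_{\mathcal E})\to0$ uniformly over all such sets. Together with (B.1), this shows that almost surely, for all large $T$,

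$$
|\widehat{\mathrm{LU}}(\mathcal E)-\mathrm{LU}(\mathcal E)|\le\kappa_a:=\frac{\delta_\eta}{\alpha-a}+a\quad\text{for all }\mathcal E\in\mathcal G(T)\text{ with }\alpha-a\le\mu(\mathcal E)\le1-a.
$$

Take $T$ large enough that also $|D_T(\mathcal E)|\le a$ and $|D_T(\mathcal E_\epsilon)|\le a$ throughout $\mathcal G(T)$. For sets in $\mathcal G(T)$ with $\mu(\mathcal E)\le1-a$, population feasibility at $(\alpha+a,\gamma+\kappa_a)$ then implies empirical feasibility at $(\alpha,\gamma)$. That in turn implies population feasibility at $(\alpha-a,\gamma-\kappa_a)$. Every other set has $\mu(\mathcal E_\epsilon)>1-a$, while all the infima are at most $1$. Therefore

$$
h(\alpha-a,\gamma-\kappa_a)-2a\le\hat h_T\le h_{\mathcal G(T)}(\alpha+a,\gamma+\kappa_a)+a.
$$

Let $T\to\infty$ using Assumption 2, and then let $a\to0$ along a sequence using Assumption 3. ∎
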